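# Agnostic Prefix Classification Suffices for Generation Without Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A good editor need not be a good writer. Kalai, Nachum, Vempala and Zhang showed that, for calibrated language models, generating valid text is at least as hard as classifying it. We prove a converse for classifiers that read unfinished text.

Fix a family of reference language models and a family of error types. Assume that two kinds of binary classifier can be agnostically learned in polynomial time: those that threshold a reference model's probability of a prefix, and those that recognize an error type. The learner may return arbitrary circuits. Then, from samples of any training distribution and without validity labels, one can build in polynomial time a generator that may say "I don't know" and has two properties, each up to an additive ε. It commits no error type in the family more often than the data do. It is also as close as the data are to every reference model, with abstentions counted against it.

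In particular, errors do not compound with response length, and we obtain the optimal approximation factor 2 in total variation. The same training run competes with every reference model at every confidence target. The assumption holds for explicit finite families. For general circuits, meeting these guarantees is equivalent to agnostic classification. If unique signatures exist, classifying only finished responses does not suffice.

## 1 Introduction

A language model can be far less reliable than the text it was trained on. Consider the prompt:

> Write 1,000 zeros.

Suppose that 99% of the training responses comply and 1% consist of 1,000 ones. We fit a model that emits independent bits with a common bias. This family contains a perfect model. Cross-entropy nevertheless selects the bias 0.01, and the fitted model is wrong more than 99.99% of the time. Changing the loss is not a general cure. In the worst case, every next-token objective amplifies the mismatch between the data and the model family by a factor proportional to the response length (Rohatgi et al., 2025a).

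Kalai et al. (2025) trace generative errors to a binary problem, Is-It-Valid (IIV). Their reduction shows that a calibrated model errs whenever the classifier obtained by thresholding its probabilities errs. This makes classification necessary, and leaves open whether it is sufficient. If the classification problems could be solved, would we get a reliable generator, or does generation have difficulties of its own?

There are reasons to expect difficulties. Valid responses may be exponentially rare, so recognizing them does not let us find them. A learned classifier is an arbitrary circuit, from which no language model can be read off. Its accuracy is guaranteed only on the distribution it was trained on, whereas a generator visits prefixes of its own making. We overcome these obstacles by classifying *prefixes* and allowing the generator to say "I don't know" (IDK).

### 1.1 Pretraining by classification

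Let $\mathcal G$ be a family of reference models and $\mathcal E$ a family of error types. We assume an efficient agnostic learner for the questions "does $g$ give this prefix probability above $u$?" and "does this response contain an error of type $E$?" Nothing is assumed about the training distribution $p$.

Theorem 1 builds an efficient generator $\hat p$ such that, for all $E\in\mathcal E$ and all $g\in\mathcal G$ at once,

$$\begin{aligned}(\text{rate of }E\text{ under }\hat p)&\le(\text{rate of }E\text{ under }p)+\varepsilon,\\ (\text{distance from }\hat p\text{ to }g)&\le(\text{distance from }p\text{ to }g)+\varepsilon.\end{aligned}$$

The first inequality says that training adds no errors of these types. The second counts IDK as a disagreement, so it rules out needless abstention and mere regurgitation. In the opening example, errors and abstentions together total at most $1\%+\varepsilon$, at any length.

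### 1.2 Answering at a stated confidence

Kalai et al. propose grading with explicit confidence targets, under which a wrong answer costs more than IDK. Under the same assumption, our training run yields a decoder for every target. Each decoder scores nearly as well as the best reference model for that target (Theorem 2). This guarantee does not need errors to be recognizable, so it also covers patternless facts such as birthdays.

**Contributions.** The main result is a polynomial-time reduction from generation on arbitrary data to improper agnostic classification, with no amplification of error. To our knowledge it is the first such reduction. For general circuits it becomes an equivalence (Theorem 3). Under standard cryptographic assumptions, neither prefixes nor abstention can be dropped (Observations 1 and 2).

## 2 Related work

Kalai and Vempala (2024) and Kalai et al. (2025) prove lower bounds on hallucination. The latter also consider agnostic learning of thresholded language models, and our classifiers are the prefix version of theirs. Xiao (2010) showed that learning to generate from circuits is at least as hard as PAC learning under samplable distributions. These results run in the opposite direction to ours.

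Hanneke et al. (2018) avoid invalid outputs by querying a validity oracle. Wu et al. (2025) give statistical guarantees when the validity rules have bounded VC dimension. Neither gives a general efficient sampler. Kalavasis et al. (2026) study the computational cost of generation in a realizable setting. A recent conversion of online predictors into generators (*Turning Predictors into Generators*, 2026) approximately maximizes a score over the example space. Our reduction needs no such step.

The closest work is on robust density estimation. Bousquet et al. (2019) attain the optimal factor 2 by finding a distribution that is as close to every candidate as the data are. We adopt that goal from them. Aamand et al. (2025) point out that the running time of the factor-2 approach grows with the size of the domain, which is exponential for text. They also show that mixtures of the candidates cannot achieve this factor.

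For sequences, Rohatgi et al. (2025a) obtain a constant factor in squared Hellinger distance by min-max optimization over the model family. They also prove a linear lower bound for next-token objectives, and conditional hardness for autoregressive linear models. Xu et al. (2026) study the question in KL divergence, and Jiang et al. (2026) study proper learners. Our result is consistent with the hardness theorem. It shows that any such hardness is already present in a binary classification problem.

Several of our tools are borrowed. Discriminators have been used to boost or filter generators (Grover and Ermon, 2018; Cranko and Nock, 2019; Azadi et al., 2019) and to improve next-token likelihood (Alvarez-Melis et al., 2022). Lemma 1 is a capped version of the potential argument behind regularity and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Our sampler is related to "go with the winners" (Aldous and Vazirani, 1994) and to the backtracking sampler of Rohatgi et al. (2025b), which assumes a base model and an approximate value function. Lemma 3 uses the second-moment method for percolation on trees (Lyons, 1992). Theorem 2 follows the indistinguishability approach to decision making of Gopalan et al. (2023).

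## 3 Pretraining without amplifying errors

Prompts are strings $c\in\{0,1\}^d$ and responses are strings $r\in\{0,1\}^n$. Larger vocabularies and shorter responses are handled by encoding and padding. The training distribution $p$ is any distribution on $X=\{0,1\}^d\times\{0,1\}^n$, and $\mu$ is its marginal on prompts.

A *model* $g$ has response probabilities with $\sum_r g(r\mid c)\le1$, and says IDK with the remaining probability. We identify it with the measure $g(c,r)=\mu(c)g(r\mid c)$ and write $\operatorname{idk}(g)=1-g(X)$. For a string $z$ of length at most $n$, $g(z\mid c)$ is the probability that $g$ gives a response beginning with $z$.

An *error type* is a set $E\subseteq X$. Throughout, $\mathcal G$ is a family of models, $\mathcal E$ is a family of error types, and $s$ is a size parameter for the two families.

### 3.1 The reduction for a nearly clean corpus

**Definition 1** (Prefix classifiers). On triples $(c,z,u)$, where $|z|\le n$ and $u\ge0$ is rational, let

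$$f_g(c,z,u)=\mathbf 1[g(z\mid c)>u],\qquad f_E(c,z,u)=\mathbf 1[(c,z)\in E].$$

Let $\mathcal F=\{f_g:g\in\mathcal G\}\cup\{f_E:E\in\mathcal E\}$.

**Assumption A** (Agnostic classification). There is a learner with the following property. Given $\alpha,\beta>0$ and samples $(x,y)$ from any distribution over triples of at most $\ell$ bits and binary labels, it runs in time $\operatorname{poly}(s,\ell,1/\alpha,1/\beta)$. With probability at least $1-\beta$ it returns a Boolean circuit $h$ with

$$\Pr[h(x)\ne y]\le\inf_{f\in\mathcal F}\Pr[f(x)\ne y]+\alpha.$$

The circuit $h$ need not belong to $\mathcal F$. The reduction accesses $\mathcal G$ and $\mathcal E$ only through this learner. In particular, it never samples from a reference model.

Write TV for total variation distance and $H^2(p,g)=\sum_x(\sqrt{p(x)}-\sqrt{g(x)})^2$.

**Corollary 1.** *Under Assumption A, an algorithm running in time $\operatorname{poly}(s,d,n,1/\varepsilon)$ on samples from any $p$ outputs an efficiently samplable model $\hat p$ for which the following holds with probability at least 99%. For every $g\in\mathcal G$ that never abstains, and every set $E\subseteq X$,*

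$$\hat p(E)+\operatorname{idk}(\hat p)\le g(E)+\mathrm{TV}(p,g)+\varepsilon.\tag{1}$$

*Moreover, if $\tilde p$ is $\hat p$ with IDK replaced by a fixed response, then*

$$\mathrm{TV}(\tilde p,p)\le2\,\mathrm{TV}(p,g)+\varepsilon,\qquad H^2(\tilde p,p)\le4H^2(p,g)+\varepsilon.$$

The set $E$ in (1) is arbitrary, and could be the set of all falsehoods. Thus, if an $\eta$ fraction of a truthful source in $\mathcal G$ is replaced by garbage, the model errs or abstains with probability at most $\eta+\varepsilon$.

The coefficient of $\eta$ cannot be lowered. Take two deterministic models that disagree on prompts of total probability $2\eta$, and let $p$ be their equal mixture. Either model could be the truth, and every $\hat p$ disagrees with one of them with probability at least $\eta$. The factor 2 is also optimal, even without computational limits (Chan et al., 2014; Bousquet et al., 2019).

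### 3.2 The reduction for any corpus

A corpus may be far from every reference model in total variation. We therefore use a more forgiving measure. For a model $m$, possibly $p$ itself, and $\kappa\ge0$, let

$$D_\kappa(m,g)=1-\sum_x\min\{m(x),\kappa g(x)\}=\operatorname{idk}(m)+\sum_x\big(m(x)-\kappa g(x)\big)_+ .$$

This is the part of $m$ left uncovered when the probabilities of $g$ are multiplied by $\kappa$. For distributions, $D_1$ is total variation. Also $D_\kappa(p,g)=\max_{T\subseteq X}\,[p(T)-\kappa g(T)]$.

**Theorem 1.** *Suppose Assumption A holds. Let $0<\varepsilon\le1/2$, and let $K\ge8/\varepsilon$ be a power of two. There is an algorithm that takes samples from any $p$ and outputs a model $\hat p$. Training and sampling take time $\operatorname{poly}(s,d,n,K,1/\varepsilon)$. With probability at least 99%:*

*(a) $\hat p(E)\le p(E)+\varepsilon$ for every $E\in\mathcal E$.*

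*(b) $D_\kappa(\hat p,g)\le D_\kappa(p,g)+\varepsilon$ for every $g\in\mathcal G$ and every $\kappa\in[0,K]$.*

*More strongly, for each such $g$ and $\kappa$ there is a set $T$ with*

$$D_\kappa(\hat p,g)\le p(T)-\kappa g(T)+\varepsilon,\tag{2}$$

*where membership in $T$ is decidable in polynomial time from the trained model and $n+1$ evaluations of $f_g$.*

By (2), the corpus only has to *look* close to $g$ to efficient tests. The conclusion about $\hat p$ is still statistical.

The proof is in Appendix A. The algorithm has two stages.

**Growing prefixes.** The sampler maintains a set of prefixes. At each step it extends each of them by both bits, and keeps each extension independently with a learned probability. Unlike next-token probabilities, the probabilities of two siblings need not sum to one, so protecting one continuation never costs the other. The classifier adjusts these probabilities until the surviving prefixes resemble training prefixes, except where a probability is already 1 and cannot be raised.

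That exception is harmless. A reference model's probability only decreases along a response. So a prefix cannot first become underweighted, relative to that model, at a step where it is kept with certainty. At every other step, underweighting many training prefixes would expose a classifier with an advantage. The process therefore covers every reference model on most of the data, without identifying any of them.

**Selecting a response.** The finished candidates may include many errors. A second fit learns acceptance probabilities for them. It removes any excess of an error type and restores mass that is missing relative to the data. Probability left unassigned goes to IDK.

### 3.3 Error factors revisited

Corollary 1 addresses errors inherited from the corpus. We turn to three other factors identified by Kalai et al. Proofs are in Appendix B.

#### 3.3.1 Poor models

Suppose that $E\in\mathcal E$ and $p(E)=0$, and that some $g\in\mathcal G$ satisfies $p\le Kg$ pointwise. Such a $g$ may err with probability $1-1/K$. Since $D_K(p,g)=0$, Theorem 1 gives

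$$\hat p(E)\le\varepsilon,\qquad\operatorname{idk}(\hat p)\le\varepsilon.$$

Under Assumption A, a family that covers the language within a polynomial factor is therefore enough for nearly perfect generation.

#### 3.3.2 Distribution shift

As in Goldwasser et al. (2020), unlabeled test prompts let a model abstain where it should.

**Corollary 2.** *In the setting of Theorem 1, suppose we can also sample prompts from an arbitrary distribution $\mu'$. Suppose a reserved response $r_0$, read as IDK, occurs in no error type and is never produced by a reference model. Then in polynomial time, with probability at least 99%, one obtains a model with the following properties. Every $E\in\mathcal E$ with $p(E)=0$ has rate at most $\varepsilon$ under both $\mu$ and $\mu'$. Under $\mu$, part (b) holds with $3\varepsilon$ in place of $\varepsilon$.*

#### 3.3.3 Computational hardness

Suppose $\mathcal G$ and $\mathcal E$ are explicit lists of circuits, of total size $s$, that compute prefix probabilities and decide membership. Then empirical risk minimization satisfies Assumption A, and our results are unconditional. In particular, the factor 2 is attained in time polynomial in $s$ and the *logarithm* of the domain size.

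Two features of Theorem 1 cannot be removed.

**Observation 1** (Prefixes are needed). *If unique signature schemes exist, there are families for which Assumption A holds on triples with $|z|=n$, but no polynomial-time algorithm achieves (b).*

**Observation 2** (Abstention is needed). *If one-way permutations exist, there are families satisfying Assumption A for which no polynomial-time algorithm achieves (a) with $\varepsilon=1/4$ and $\operatorname{idk}(\hat p)\le1/2$. For these families, the running time in Theorem 1 cannot be made polynomial in $\log K$.*

## 4 Post-training and confidence targets

### 4.1 One training run for every target

Grade a response as correct if it matches a reference answer drawn from $p(\cdot\mid c)$. When each prompt has one correct answer and the data are valid, this is ordinary correctness. At confidence target $\tau\in[0,1)$, Kalai et al. award $1$ for a correct answer, $-\tau/(1-\tau)$ for a wrong one, and $0$ for IDK. Multiplying by $1-\tau$ gives the normalized score

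$$U_\tau(m)=\mathbb E_{c\sim\mu}\sum_r m(r\mid c)\big(p(r\mid c)-\tau\big).$$

For $t\ge1/2$, let $g^t$ be the model that gives the response with $g(r\mid c)>t$ if there is one, and otherwise abstains.

**Theorem 2.** *Under the hypotheses of Theorem 1, the same training run yields polynomial-time models $\pi_\tau$ such that, on the same event of probability at least 99%,*

$$U_\tau(\pi_\tau)\ge\max\{0,\;U_\tau(g),\;U_\tau(g^t)\}-\varepsilon$$

*for all $\tau\in[0,1)$, all $g\in\mathcal G$, and all multiples $t$ of $1/K$ in $[1/2,1]$.*

The decoder samples many candidates and returns the most frequent one if its rescaled frequency exceeds the target. The proof is in Appendix C.

### 4.2 An equivalence for circuits

The reference models may also be arbitrary randomized circuits, whose prefix probabilities need not be easy to compute. This includes models that reason privately before answering.

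**Theorem 3.** *The following are equivalent.*

1. *Boolean circuits of size $s$ are agnostically learnable in polynomial time.*
2. *Let $\mathcal E$ consist of all sets decided by size-$s$ circuits, and $\mathcal G$ of all models sampled by size-$s$ randomized circuits. A polynomial-time algorithm achieves, with probability at least 99%, parts (a) and (b) of Theorem 1 together with $U_\tau(\pi_\tau)\ge U_\tau(g)-\varepsilon$ for all $\tau$ and all $g\in\mathcal G$.*

The implication from 2 to 1 is the easy one, in the same direction as the IIV reduction. The proof is in Appendix D.

## 5 Discussion and limitations

**The assumption is strong.** Agnostic learning is believed to be hard for rich families, and both statements in Theorem 3 fail if one-way functions exist. For such families our result locates the difficulty in classification and does not remove it. The proof only needs the learner to succeed on the particular problems that the algorithm poses.

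**Arbitrary facts.** The set of false birthdays does not belong to any small family fixed in advance, so part (a) does not apply to it. There is no conflict with the singleton lower bound of Kalai et al. The model $\hat p$ may guess birthdays, and it is the decoders of Theorem 2 that control such guesses.

**Cost and form.** The polynomials are large and we have not optimized them. The output is a search procedure, and we give no cross-entropy guarantee. If no reference model covers much of the corpus within the factor $K$, part (b) permits frequent abstention.

## 6 Conclusions

The IIV reduction shows that failures of classification become hallucinations. Conversely, an agnostic learner for prefix classifiers yields a generator that adds almost no errors of the given types and is nearly as close to every reference model as its corpus is. Once a model may search over prefixes and say IDK, error amplification poses no computational obstacle beyond binary classification.

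## References

- Aamand, Aliakbarpour, Chen, Silwal (2025). How fast can you find a good hypothesis? arXiv preprint.
- Aldous, Vazirani (1994). "Go with the winners" algorithms. FOCS.
- Alvarez-Melis, Garg, Kalai (2022). Why GANs are overkill for NLP. arXiv:2205.09838.
- Applebaum, Barak, Xiao (2008). On basing lower-bounds for learning on worst-case assumptions. FOCS.
- Azadi, Olsson, Darrell, Goodfellow, Odena (2019). Discriminator rejection sampling. ICLR.
- Bousquet, Kane, Moran (2019). The optimal approximation factor in density estimation. COLT.
- Chan, Diakonikolas, Servedio, Sun (2014). Near-optimal density estimation in near-linear time using variable-width histograms. NeurIPS.
- Cranko, Nock (2019). Boosted density estimation remastered. ICML.
- Goldreich, Goldwasser, Micali (1986). How to construct random functions. JACM.
- Goldwasser, Kalai, Kalai, Montasser (2020). Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS.
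- Gopalan, Hu, Kim, Reingold, Wieder (2023). Loss minimization through the lens of outcome indistinguishability. ITCS.
- Grover, Ermon (2018). Boosted generative models. AAAI.
- Hanneke, Kalai, Kamath, Tzamos (2018). Actively avoiding nonsense in generative models. COLT.
- Håstad, Impagliazzo, Levin, Luby (1999). A pseudorandom generator from any one-way function. SIAM J. Comput.
- Hébert-Johnson, Kim, Reingold, Rothblum (2018). Multicalibration. ICML.
- Impagliazzo, Luby (1989). One-way functions are essential for complexity based cryptography. FOCS.
- Jiang, Zhang, Li, Cai (2026). Square-root error amplification in proper autoregressive learning. arXiv:2611.40738.
- Kalai, Nachum, Vempala, Zhang (2025). Why language models hallucinate. arXiv:2509.04664.
- Kalai, Vempala (2024). Calibrated language models must hallucinate. STOC.
- Kalavasis, Li, Zampetakis (2026). PAC learning to sample. arXiv:2611.33464.
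- Lyons (1992). Random walks, capacity and percolation on trees. Ann. Probab.
- Micali, Rabin, Vadhan (1999). Verifiable random functions. FOCS.
- Rohatgi, Block, Huang, Krishnamurthy, Foster (2025a). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- Rohatgi, Shetty, Saless, Li, Moitra, Risteski, Foster (2025b). Taming imperfect process verifiers. arXiv:2510.03149.
- Trevisan, Tulsiani, Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC.
- *Turning Predictors into Generators via Constructed Feedback* (2026). arXiv:2612.12101.
- Wu, Grama, Szpankowski (2025). No free lunch: fundamental limits of learning non-hallucinating generative models. ICLR.
- Xiao (2010). Learning to create is as hard as learning to appreciate. COLT.
- Xu, Yuan, Zhan (2026). Autoregressive learning in joint KL. arXiv:2605.12316.

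## A Proof of the main theorem

Let $R$, $1/\alpha$ and $L$ be the least powers of two satisfying

$$R\ge\frac{8n}{\varepsilon},\qquad\frac1\alpha\ge\frac{8(n+3)}{\varepsilon},\qquad L\ge\frac{256\,n^2K^2R}{\varepsilon^2}.$$

To *sample* a measure $m$ of mass at most one means to return $x$ with probability $m(x)$, and nothing otherwise. Every learner call and every estimate uses fresh samples.

### A.1 Fitting acceptance probabilities

Let $P$ be a distribution and $\nu$ a measure on a finite set. Suppose that we can sample $P$ and $\nu/\Lambda$, where $\Lambda\ge1$ is a power of two. We seek a function $a$ with values in $[0,1]$ such that $q=a\nu$ resembles $P$. Two finite lists specify the resemblance.

- A *feature map* $\phi$ sends a point and a number to a triple. Its *test sets* are $\{x:f(\phi(x,a(x)))=1\}$, for $f\in\mathcal F$.
- A *self-test* is a randomized procedure that, given $a$, returns a set $A$.

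**Lemma 1.** *For any $\beta>0$, with probability at least $1-\beta$ the procedure below stops after at most $8\Lambda/\alpha^2$ updates, and its output satisfies, for every test set $S$ and every self-test,*

$$q(S)\le P(S)+\alpha,\tag{F1}$$

$$P(S\cap\{a<1\})\le q(S\cap\{a<1\})+\alpha,\tag{F2}$$

$$\mathbb E_A[q(A)-P(A)]\le\alpha.\tag{F3}$$

*Proof.* First consider measures $m_1,m_0$ such that $m_1/\Lambda$ and $m_0/\Lambda$ can be sampled, and fix a feature map. Draw a fair bit $y$, sample $x$ from $m_y/\Lambda$, and output $\phi(x,a(x))$ with label $y$. If nothing was sampled, output a fixed triple with a fresh random label. A classifier that accepts the features of exactly the points in $H$ has error

$$\text{constant}-\frac{m_1(H)-m_0(H)}{2\Lambda}.$$

So one learner call with accuracy $\alpha/(8\Lambda)$ returns a set whose value under $m_1-m_0$ is at least that of every test set of $\phi$, minus $\alpha/4$.

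Let $\gamma=\alpha/(2\Lambda)$ and start from $a=0$. The values of $a$ will always be multiples of $\gamma$. In each round, form candidates of two kinds.

- *Upward candidates* are sets $H\subseteq\{a<1\}$, with advantage $P(H)-q(H)$. For each feature map, call the learner with $(m_1,m_0)=(P,q)$, both restricted to $\{a<1\}$. Intersect the result with $\{a<1\}$.
- *Downward candidates* are sets $H\subseteq\{a>0\}$, with advantage $q(H)-P(H)$. For each feature map, call the learner with $(m_1,m_0)=(q,P)$, both restricted to $\{a>0\}$. Also draw repeatedly from each self-test. Intersect all these sets with $\{a>0\}$.

Since $q$ vanishes where $a=0$, intersecting with $\{a>0\}$ cannot reduce $q-P$. Hence if (F1) or (F2) fails, some candidate has advantage at least $3\alpha/4$. If (F3) fails, each draw has such an advantage with probability at least $\alpha/(4\Lambda)$, because advantages are at most $\Lambda$. Polynomially many draws then find one with high probability.

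Estimate every candidate's advantage to within $\alpha/8$. If no estimate reaches $5\alpha/8$, stop. In that case (F1)–(F3) hold. Otherwise choose a candidate $H$ whose estimate does, so its true advantage is at least $\alpha/2$. Add $\gamma$ to $a$ on $H$ if it is upward, and subtract $\gamma$ if it is downward. The values stay in $[0,1]$.

The potential

$$\Phi(a)=\sum_x\Big(P(x)a(x)-\tfrac12\nu(x)a(x)^2\Big)$$

starts at $0$ and never exceeds $1$. An update changes it by $\gamma\cdot(\text{advantage})-\gamma^2\nu(H)/2$, which is at least

$$\frac{\gamma\alpha}{2}-\frac{\gamma^2\Lambda}{2}=\frac{\alpha^2}{8\Lambda}.$$

This bounds the number of updates, and we abort if the bound is exceeded. A union bound over the learner calls, draws and estimates gives failure probability at most $\beta$. ∎

We apply the lemma $n+1$ times with $\beta=1/(100(n+1))$, and assume from now on that every application succeeds.

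### A.2 Growing prefixes

We learn functions $a_1,\dots,a_n$ in order, where $a_i$ is defined on pairs $(c,z)$ with $|z|=i$. They define the following process on a prompt $c$.

Declare each nonempty string $z$ *open* independently with probability $a_{|z|}(c,z)$. Let $Y_0$ contain only the empty string. Let $Y_i'$ be the set of open one-bit extensions of members of $Y_{i-1}$. If $|Y_i'|\le L$, put $Y_i=Y_i'$. Otherwise put $Y_i=\varnothing$, and say that the process *overflows*. A simulation examines at most $2nL$ strings.

For $|z|=i$ define

$$w(c,z)=\prod_{j=1}^{i}a_j(c,z_{\le j}),\qquad\rho_i(c,z)=\mu(c)\Pr[z\in Y_i\mid c].$$

Clearly $\rho_i(c,z)\le\mu(c)w(c,z)$.

To learn $a_i$, apply Lemma 1 with the following data.

- $P=p_i$, the distribution of $(c,r_{\le i})$ under $p$.
- $\nu(c,zb)=\rho_{i-1}(c,z)$ for both bits $b$, and $\Lambda=2L$. To sample $\nu/\Lambda$, draw a training prompt, generate $Y_{i-1}$, and select each extension of each member with probability $1/(2L)$.
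- One feature map, $((c,zb),v)\mapsto(c,zb,R\,w(c,z)\,v)$.
- One self-test, which returns the whole space.

The fitted measure is $q_i(c,z)=\mu(c)\Pr[z\in Y_i'\mid c]$, which is at most $\mu(c)w(c,z)$. By (F3), $\mathbb E|Y_i'|\le1+\alpha\le2$, where the expectation includes $c\sim\mu$. Markov's inequality gives

$$\Pr[\text{overflow}]\le2n/L.\tag{3}$$

Now fix any $g\in\mathcal G$. Call $(c,z)$ *starved* if $g(z\mid c)>R\,w(c,z)$. Let $C_g\subseteq X$ be the set of pairs $(c,r)$ with no starved prefix, counting $r$ itself as a prefix.

**Lemma 2.** $p(X\setminus C_g)\le n/R+n\alpha$.

*Proof.* The empty prefix is not starved. Suppose that $zb$, of length $i$, is the first starved prefix of a response. Then $a_i(c,zb)<1$, since otherwise

$$R\,w(c,zb)=R\,w(c,z)\ge g(z\mid c)\ge g(zb\mid c).$$

The set $S_i$ of starved pairs of length $i$ is the test set of $f_g$ in the $i$th fit. By (F2),

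$$p_i(S_i\cap\{a_i<1\})\le q_i(S_i)+\alpha\le\sum_{(c,z)\in S_i}\mu(c)\frac{g(z\mid c)}R+\alpha\le\frac1R+\alpha.$$

Sum over $i$. ∎

Overflow is rare by (3), but it could still be likely conditional on producing the responses that matter. The next lemma excludes this. Let $\sigma(c,r)$ be the probability of no overflow given that every nonempty prefix of $r$ is open. Put $\sigma(c,r)=1$ if $w(c,r)=0$. Then

$$\rho_n(c,r)=\mu(c)\,w(c,r)\,\sigma(c,r).$$

**Lemma 3.** $\displaystyle\sum_{x\in C_g}g(x)\big(1-\sigma(x)\big)\le\frac{\varepsilon}{8K}$.

*Proof.* On $C_g$, $w=0$ implies $g=0$, so such points may be omitted. For a prompt $c$, let

$$W=\sum_{r:\,(c,r)\in C_g}\frac{g(r\mid c)}{w(c,r)}\,\mathbf 1[\text{every nonempty prefix of }r\text{ is open}].$$

The sum in the lemma equals $\mathbb E[W\cdot\mathbf 1[\text{overflow}]]$.

If $r$ and $r'$ have longest common prefix $z$, then both indicators equal one with probability $w(c,r)w(c,r')/w(c,z)$. For pairs appearing in $W$, this $z$ is not starved and has $w(c,z)>0$. Grouping the pairs by such $z$ gives

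$$\mathbb E[W^2\mid c]\le\sum_z\frac{g(z\mid c)^2}{w(c,z)}\le R\sum_{i=0}^n\sum_{|z|=i}g(z\mid c)\le(n+1)R.$$

By Cauchy–Schwarz and (3), the sum in the lemma is at most

$$\sqrt{(n+1)R\cdot2n/L}\le2n\sqrt{R/L}\le\frac{\varepsilon}{8K}.\qquad∎$$

### A.3 Selecting a response

The last fit uses $P=p$, $\nu=KR\,\rho_n$ and $\Lambda=KRL$. For an acceptance function $a$ on $X$, write $q(c,r)=\mu(c)q(r\mid c)$, where

$$q(r\mid c)=\bar q(c,r)\,\sigma(c,r),\qquad\bar q(c,r)=KR\,a(c,r)\,w(c,r).$$

A *trial* on prompt $c$ generates $Y_n$, selects at most one member (each with probability $1/L$), and accepts it with probability $a(c,r)$. It returns $r$ with probability $q(r\mid c)/\Lambda$. Omitting the acceptance step gives the sampler for $\nu/\Lambda$.

Run $M=\Lambda^2/\alpha^2$ independent trials. Let $\hat q(r)$ be $\Lambda/M$ times the number that return $r$. Put $\hat Z=\sum_r\hat q(r)$ and $Z=\sum_rq(r\mid c)$. These estimates are unbiased. Both $\operatorname{Var}\hat Z$ and $\sum_r\operatorname{Var}\hat q(r)$ are at most $\Lambda^2/M=\alpha^2$. So for every prompt,

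$$\mathbb E|\hat Z-Z|\le\alpha,\qquad\mathbb E\max_r|\hat q(r)-q(r\mid c)|\le\alpha.\tag{4}$$

Let $r^*$ be the lexicographically first maximizer of $\hat q$.

The fit uses the feature maps

- $((c,r),v)\mapsto(c,r,KR\,v\,w(c,r)/\kappa)$, for each positive multiple $\kappa\le K$ of $1/K$;
- $((c,r),v)\mapsto(c,r,t)$, for each positive multiple $t\le1$ of $1/K$.

Each self-test draws and fixes the random bits for $M$ trials. This makes $\hat q$, $\hat Z$ and $r^*$ functions of the prompt. The self-tests return the sets

- $A_{\mathrm{mass}}=\{(c,r):\hat Z>1\}$;
- $A_\theta=\{(c,r):r=r^*\text{ and }\hat q(r^*)>\theta\}$, for each multiple $\theta\in[0,1]$ of $\alpha$.

The second group in each list is needed only for Theorem 2. From now on, $a$ and $q$ denote the result of this fit.

**The model.** On prompt $c$, run $M$ fresh trials. Output $r$ with probability $\hat q(r)/\max\{1,\hat Z\}$, and IDK otherwise. This defines $\hat p$.

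Unbiasedness gives $\hat p\le q$ pointwise, and $q(X)-\hat p(X)=\mathbb E(\hat Z-1)_+$. Condition (F3) for $A_{\mathrm{mass}}$ says that $\mathbb E[(Z-1)\mathbf 1[\hat Z>1]]\le\alpha$. Together with (4), this yields

$$\hat p\le q,\qquad q(X)-\hat p(X)\le2\alpha.\tag{5}$$

**Proof of (a).** Each $E\in\mathcal E$ is a test set. By (5) and (F1), $\hat p(E)\le q(E)\le p(E)+\alpha$.

**Proof of (2) and (b).** Fix $g\in\mathcal G$. First let $\kappa\le K$ be a positive multiple of $1/K$, and put

$$S=\{(c,r):\kappa g(r\mid c)>\bar q(c,r)\},\qquad T=C_g\setminus S.$$

Then $S$ is a test set, and membership in $T$ takes $n+1$ evaluations of $f_g$.

At a point of $C_g$ where $a=1$, we have $\bar q=KRw\ge\kappa g(r\mid c)$. Hence $S\cap C_g\subseteq\{a<1\}$. By (F2) and Lemma 2,

$$q(S)\ge p(S\cap C_g)-\alpha\ge1-p(T)-\frac nR-(n+1)\alpha.$$

On $S$ we have $\min\{q,\kappa g\}=q$. On $T$ we have $\min\{q,\kappa g\}\ge\kappa g\sigma$. Lemma 3 therefore gives

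$$\sum_x\min\{q(x),\kappa g(x)\}\ge q(S)+\kappa g(T)-\frac\varepsilon8.$$

By (5), replacing $q$ with $\hat p$ on the left loses at most $2\alpha$. Thus

$$D_\kappa(\hat p,g)\le p(T)-\kappa g(T)+\frac nR+(n+3)\alpha+\frac\varepsilon8\le p(T)-\kappa g(T)+\frac{3\varepsilon}8.$$

For $\kappa=0$ the same bound holds with $T=X$. For any other $\kappa\in[0,K]$, round down to a multiple of $1/K$ and use the corresponding $T$. Since $D_\kappa$ is nonincreasing in $\kappa$, this costs at most $1/K\le\varepsilon/8$. This proves (2), which implies (b).

### A.4 Running time

The numbers of rounds, feature maps and self-tests are polynomial. It remains to check that the learned functions do not grow recursively.

Every threshold passed to the learner is a rational number of polynomial length, because $w$ is a product of at most $n$ numbers from a fixed dyadic grid. The learner always competes with the same family $\mathcal F$. So a single polynomial bounds its sample size and the size of every circuit it returns, whatever the round.

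To evaluate $a_i(c,zb)$ given $w(c,z)$, replay the updates at that point, evaluating one stored circuit per update. Working from left to right evaluates $w$ in polynomial time. Hence $Y_n$ can be generated in polynomial time.

In the last fit, an update arising from a self-test refers to the then-current values of $a$ at up to $M$ other responses. These are the responses selected in its trials before the acceptance step. They depend only on $c$, on $a_1,\dots,a_n$ and on the stored random bits. To evaluate $a(c,r)$, list $r$ together with these responses for all stored updates. Then replay the updates on the whole list in order. The list has polynomial length and contains every point that the replay needs. This completes the proof of Theorem 1. ∎

## B Proofs for Section 3

**Corollary 1.** Assume $\varepsilon\le1$. Apply Theorem 1 with accuracy $\delta=(\varepsilon/6)^2$ and the least admissible $K$. Since $\hat p(E)\le g(E)+\sum_x(\hat p(x)-g(x))_+$, part (b) at $\kappa=1$ gives (1).

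Since $\tilde p\ge\hat p$, part (b) also holds for $\tilde p$. So $\mathrm{TV}(\tilde p,g)\le\mathrm{TV}(p,g)+\delta$, and the triangle inequality gives the factor 2.

For Hellinger distance, use the identity

$$\sqrt{xy}=\tfrac14\int_0^\infty\min\{x,\kappa y\}\,\kappa^{-3/2}\,d\kappa.$$

It implies

$$H^2(\tilde p,g)-H^2(p,g)=\tfrac12\int_0^\infty\big(D_\kappa(\tilde p,g)-D_\kappa(p,g)\big)\kappa^{-3/2}\,d\kappa.$$

The difference in the integrand is at most $\kappa$ on $[0,\delta]$, at most $\delta$ on $[\delta,K]$, and at most $1$ beyond $K$. The right side is therefore at most $3\sqrt\delta$. Finally,

$$H^2(\tilde p,p)\le2H^2(\tilde p,g)+2H^2(p,g)\le4H^2(p,g)+\varepsilon.\qquad∎$$

**Corollary 2.** Apply Theorem 1 with accuracy $\varepsilon^2$, enlarging $K$ if necessary, to

$$p'=(1-\varepsilon)p+\varepsilon\,(\mu'\times\{r_0\}).$$

If $p(E)=0$ then $p'(E)=0$. So $E$ has rate at most $\varepsilon^2$ under the mixed prompt distribution, and hence at most $\varepsilon$ under each component.

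Under the mixed prompts, the overlap $\sum\min\{p',\kappa g\}$ is at least $(1-\varepsilon)(1-D_\kappa(p,g))$. The overlap $\sum\min\{\hat p,\kappa g\}$ is at most $(1-\varepsilon)(1-D_\kappa(\hat p,g))+\varepsilon$. Here both $D_\kappa$ terms refer to $\mu$. Part (b) for $p'$ now gives

$$D_\kappa(\hat p,g)\le D_\kappa(p,g)+\frac{\varepsilon+\varepsilon^2}{1-\varepsilon}\le D_\kappa(p,g)+3\varepsilon.$$

Reading $r_0$ as IDK does not change $D_\kappa(\hat p,g)$, because $g(r_0\mid c)=0$. ∎

**Observation 1.** A unique signature scheme is an unforgeable scheme whose deterministic verifier accepts at most one signature for each public key and message (see Micali et al., 1999). For each public key $k$, let $g_k$ answer a prompt $c$ with $k$ followed by the signature of $c$. Let $E_k$ contain all other prompt-response pairs.

On full responses, $f_{g_k}$ and $f_{E_k}$ are computed from $k$ by running the verifier. Define them in this way for every string $k$ of the key length, and add the two constant classifiers. The resulting class has $2^{O(n)}$ members. On any sample, a key that does not occur behaves like a constant. So empirical risk minimization only has to try the constants and the keys in the sample, and is an efficient agnostic learner.

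Now let $p=g_k$, with a random key and uniform prompts. Part (b) at $\kappa=1$ would give a model that signs a fresh prompt with probability at least $1-\varepsilon$. A fresh prompt appears in training with negligible probability, so this is a forgery. ∎

**Observation 2.** Let $F$ be a one-way permutation of $\{0,1\}^n$, and let $p$ be the distribution of $(F(r),r)$ for uniform $r$. Let $\mathcal G$ contain only the uniform model $g$, and let $\mathcal E$ contain only $E=\{(c,r):F(r)\ne c\}$. Assumption A holds because $\mathcal F$ has two efficiently computable members.

Training examples can be simulated. Hence any efficiently trained model with $\hat p(E)+\operatorname{idk}(\hat p)\le3/4$ inverts $F$ with probability at least $1/4$. This proves the first claim. The second follows because $D_K(p,g)=0$ at $K=2^n$. ∎

## C Proof of Theorem 2

Round $\tau$ up to a multiple $\theta$ of $\alpha$. The model $\pi_\tau$ runs $M$ fresh trials and answers $r^*$ if $\hat q(r^*)>\theta$. Otherwise it abstains. Let $I$ be the indicator that it answers, and put

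$$V_\tau=\mathbb E_c\big(\max_rq(r\mid c)-\tau\big)_+\ge0.$$

Apply (F3) to $A_\theta$, and then apply (4) twice:

$$\begin{aligned}U_\tau(\pi_\tau)&\ge\mathbb E\big[I\,(q(r^*\mid c)-\theta)\big]-\alpha\\&\ge\mathbb E\big(\hat q(r^*)-\theta\big)_+-2\alpha\\&\ge V_\tau-4\alpha.\end{aligned}$$

Since $4\alpha\le\varepsilon/2$, it suffices to show that every competitor scores at most $V_\tau+\varepsilon/2$.

Fix $g\in\mathcal G$ and a positive multiple $t\le1$ of $1/K$. The set $S_t=\{(c,r):g(r\mid c)>t\}$ is a test set. Let $B=S_t\cap C_g\cap\{a=1\}$. On $B$,

$$\bar q(c,r)\ge Kg(r\mid c)>1\ge p(r\mid c).$$

Lemma 3 then gives $q(B)\ge Kg(B)-\varepsilon/8\ge p(B)-\varepsilon/8$. Adding (F2) for $S_t\cap\{a<1\}$ and using Lemma 2,

$$p(S_t)\le q(S_t)+\frac\varepsilon8+\frac nR+(n+1)\alpha\le q(S_t)+\frac{3\varepsilon}8.\tag{6}$$

For $t\ge1/2$, the set $S_t$ contains at most one response per prompt, namely the answer of $g^t$. So (6) gives $U_\tau(g^t)\le V_\tau+3\varepsilon/8$.

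For $g$ itself, the average of the indicators of $S_{1/K},\dots,S_{K/K}$ lies between $g(r\mid c)-1/K$ and $g(r\mid c)$. Averaging (6) gives

$$\sum_{c,r}p(c,r)\,g(r\mid c)\le\sum_{c,r}q(c,r)\,g(r\mid c)+\frac\varepsilon2.$$

Therefore

$$U_\tau(g)\le\mathbb E_c\sum_rg(r\mid c)\big(q(r\mid c)-\tau\big)+\frac\varepsilon2\le V_\tau+\frac\varepsilon2.\qquad∎$$

## D Proof of Theorem 3

We use one known result.

**Fact.** *Suppose circuits are PAC learnable in polynomial time. Then there is a randomized algorithm $\mathrm{Inv}$ such that, for every circuit $F$ and $\xi>0$, it runs in time $\operatorname{poly}(|F|,1/\xi)$, and for uniform $\omega$ the pairs $(\omega,F(\omega))$ and $(\mathrm{Inv}(F,\xi,F(\omega)),F(\omega))$ are within total variation $\xi$.*

This says that learning rules out auxiliary-input distributional one-way functions. It combines Goldreich et al. (1986), Håstad et al. (1999) and Impagliazzo and Luby (1989). See Applebaum et al. (2008) and Xiao (2010) for the auxiliary-input form.

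**1 implies 2.** Agnostic learning implies PAC learning, so the Fact applies. Let $G(c,\omega)$ be a size-$s$ sampler. Write its output as $n+1$ bits, the first of which says whether it answers.

For a prompt $c$ and $0\le i\le n$, let $F_{c,i}(\omega)$ be the first $i$ output bits. Given a string $z$ of length $i$, run $\mathrm{Inv}$ on $F_{c,i}$ and $z$ to obtain $\omega'$, and return bit $i+1$ of $G(c,\omega')$. Let $b(c,z)$ be the probability that this bit is 1. By the Fact, $b(c,z)$ differs from the true conditional probability by at most $\xi$ on average over $z=F_{c,i}(\omega)$.

By Hoeffding's inequality and a union bound, there are $O((d+n)/\xi^2)$ fixed settings of the inverter's coins whose empirical average is within $\xi$ of $b(c,z)$ for every $(c,z)$. Use these averages as next-bit probabilities to define a model $g$. Coupling bit by bit shows that $g$ and $G$ are within total variation $2(n+1)\xi$ on every prompt.

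Take $\xi=\varepsilon/(8K(n+1))$, so that this distance is at most $\varepsilon/(4K)$. The prefix probabilities of $g$ are products of efficiently computable rationals, so $f_g$ has polynomial-size circuits. The same holds for each $f_E$. Statement 1 thus gives Assumption A for $\mathcal E$ and the family of all these models $g$.

Apply Theorems 1 and 2 to these families, with parameters $\varepsilon/2$ and $2K$. Replacing $g$ by $G$ changes each of $D_\kappa(\hat p,\cdot)$ and $D_\kappa(p,\cdot)$ by at most $\varepsilon/4$ for $\kappa\le K$. It changes $U_\tau$ by at most $\varepsilon/(4K)$. Statement 2 follows.

**2 implies 1.** Treat labeled examples as prompts with one-bit responses, and take $\tau=0$. Then $U_0$ is accuracy, and every size-$s$ classifier is a reference model. So $\pi_0$, with IDK replaced by $0$, has accuracy within $\varepsilon$ of the best such classifier.

A random setting of its coins loses at most a further $\varepsilon$ with probability at least $\varepsilon$. Try polynomially many settings, over independent training runs, and select among them on fresh data. This yields a deterministic circuit within $3\varepsilon$ of optimal, with any desired confidence. ∎
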